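\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\title{Minimal displacement without convexity\\ in finite-dimensional and modular spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a finite-dimensional metric space that can be contracted continuously along geodesics to each of its points. We prove that the minimal displacement of every nonexpansive self-mapping of $X$ equals its escape rate, with an explicit uniform bound on the location of almost optimal points. No convexity inequality, uniqueness of geodesics, local compactness or completeness is assumed. In particular, bounded finite-dimensional weakly convex spaces have the approximate fixed point property. In arbitrary dimension we find the exact amount of convexity that is needed when the space is modular: all bounded modular $\eta$-convex spaces have this property if and only if $\eta(t)<2(1-t)$ for some $t\in(0,1)$. For modular $\delta$-convex spaces the threshold is thus $\delta=2$.
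\\

\noindent {\em MSC:} 47H09; 47H10; 53C23; 55M35.\\

\noindent {\em Keywords:} Nonexpansive mappings; Minimal displacement; Approximate fixed points; Weakly convex geodesic bicombing; Smith theory; Effective bounds.
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a metric space and $T:X\to X$ a nonexpansive mapping, for instance a composition $T_N\cdots T_1$ of nonexpansive mappings. Its {\em minimal displacement} and its {\em escape rate} are
\[
m(T)=\inf_{x\in X}d(x,Tx),\qquad \tau(T)=\lim_{k\to\infty}\frac{d(u,T^ku)}k=\inf_{k\ge1}\frac{d(u,T^ku)}k .
\]
The second number does not depend on $u\in X$, and $\tau(T)\le m(T)$. For bounded $X$, equality means that $T$ has approximate fixed points. This is the first thing one needs if an iteration is to be asymptotically regular. A rotation of the circle shows that it can fail in a geodesic space.

Kohlberg and Neyman \cite{KN} proved equality in Banach spaces, and Gaubert and Vigeral extended their theorem as follows. A {\em metric functional} is a function in the closure, for pointwise convergence, of the functions $d(\cdot,z)-d(u,z)$, $z\in X$.

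\begin{theorem}[\cite{GV}]\label{thm-GV}
Let $X$ be complete. Suppose that some point is joined to every $y\in X$ by a constant speed geodesic $\gamma_y:[0,1]\to X$ so that
\begin{equation}\label{eq-star}
d(\gamma_y(t),\gamma_z(t))\le t\,d(y,z)\quad\text{for all } y,z\in X,\ t\in[0,1].
\end{equation}
Then $m(T)=\tau(T)$, and some metric functional $h$ satisfies $h(Tx)\le h(x)-\tau(T)$ for all $x\in X$.
\end{theorem}

See Karlsson \cite{Kar19,Kar22} for applications and for a refinement in the isometric case. In an arbitrary metric space one has a weaker statement along a single orbit \cite{Kar01}, and equality for firm nonexpansive mappings \cite{GW}.

Condition \eqref{eq-star} serves to turn $T$ into a strict contraction by a small perturbation. The same mechanism drives the iterations of Halpern \cite{Hal} and Bauschke \cite{Bau}. Leu\c stean and Nicolae \cite{LN} computed rates of asymptotic regularity for these iterations in $\delta$-convex spaces, where the factor $t$ in \eqref{eq-star} is relaxed to $t+\delta(1-t)$ with $\delta<1$. They also proposed the class of $\eta$-convex spaces, with an arbitrary factor $t+\eta(t)$. It contains the spaces with a weakly convex bicombing and the $L$-convex spaces of Ohta \cite{Oht}. Their method does not reach this class, since the perturbed mappings need not be contractions. We show in Proposition \ref{prop-halpern} that Halpern's iteration does fail there. The question is then whether approximate fixed points exist at all.

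Our main result, Theorem \ref{thm-main}, shows that in finite dimension the inequality can be dropped altogether. Both conclusions of Theorem \ref{thm-GV} hold as soon as $X$ contracts continuously along geodesics to each of its points. The space may be incomplete and nowhere locally compact, and its geodesics may branch and be far from unique. The result is quantitative, with a bound that depends on $X$ only through its dimension. In complete spaces this bound yields exact fixed points of rotative mappings. For bounded spaces we also describe the topology of the set of approximate fixed points, and we obtain existence under a weaker dimension hypothesis.

Some restriction on dimension is necessary: there is a bounded $2$-convex space with an isometry that moves every point by the diameter. That space is modular, meaning that any three points have a median. Our second result, Theorem \ref{thm-modular}, shows that it is extremal. In a bounded modular space of any dimension, any improvement on $2$-convexity at a single value of $t$ makes the Krasnoselski iteration asymptotically regular, with an explicit rate.

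The proof of the main result replaces the contraction principle by a Borsuk--Ulam argument on periodic pseudo-orbits of prime period. Cyclic symmetry of this kind is a classical tool for closed geodesics and in asymptotic fixed point theory (see \cite{Ste} for the latter). What makes it work here is that a pseudo-orbit of a nonexpansive mapping can be straightened along geodesics without increasing its total error.

\section{Geodesically contractible spaces}

All spaces are nonempty. A {\em geodesic bicombing} on $X$ selects for all $x,y\in X$ a constant speed geodesic $\gamma_{x,y}:[0,1]\to X$ from $x$ to $y$. Given $\eta:[0,1]\to[0,\infty)$, the space is {\em $\eta$-convex} if
\begin{equation}\label{eq-eta}
d(\gamma_{x,y}(t),\gamma_{x,z}(t))\le (t+\eta(t))\,d(y,z)
\end{equation}
for all $x,y,z\in X$ and $t\in[0,1]$. This is the notion from \cite{LN} with $r=\infty$. A convex subset of diameter at most $r$ in an $(r,\eta)$-convex space of that paper is $\eta$-convex. For $\eta(t)=\delta(1-t)$ we say {\em $\delta$-convex}, and we allow every $\delta\ge0$. For $\eta(t)=(C-1)t$ with $C\ge 1$ we say {\em weakly convex} with constant $C$.

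\begin{definition}
A metric space $X$ is {\em geodesically contractible} if for every $a\in X$ there is a continuous mapping $H_a:X\times[0,1]\to X$ such that $H_a(x,0)=x$, $H_a(x,1)=a$ and
\begin{equation}\label{eq-between}
d(x,H_a(x,t))+d(H_a(x,t),a)=d(x,a)\quad\text{for all }x\in X,\ t\in[0,1].
\end{equation}
\end{definition}

No continuity in $a$ is required. Since $H_a$ contracts each ball centered at $a$ within itself, such a space is locally contractible.

\begin{proposition}
For every $\eta$, an $\eta$-convex space is geodesically contractible.
\end{proposition}
\begin{proof}
Put $H_a(x,t)=\gamma_{a,x}(1-t)$. Continuity follows from
\[
d(\gamma_{a,x}(t),\gamma_{a,x'}(t'))\le(t+\eta(t))d(x,x')+|t-t'|\,d(a,x').\qedhere
\]
\end{proof}

Every space with a continuous geodesic bicombing is geodesically contractible as well. This includes all proper uniquely geodesic spaces \cite[I.3.13]{BH}.

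By dimension we mean covering dimension. We write $\dim_cX$ for the supremum of the dimensions of the compact subsets of $X$, so that $\dim_cX\le\dim X$. The {\em order} of a cover is the largest number of its members having a common point.

A {\em median} of $x_1,x_2,x_3\in X$ is a point $c$ with $d(x_i,c)+d(c,x_j)=d(x_i,x_j)$ for all $i\ne j$. The space is {\em modular} if every triple has at least one median. Median spaces, real $L^1$-spaces and hyperconvex spaces are modular.

The next two examples mark the limits of what can be proved. The first shows that the condition $\delta<1$ in \cite{LN} cannot be relaxed for the iteration studied there.

\begin{proposition}\label{prop-halpern}
Let $C>1$ and let $(\lambda_j)\subseteq[0,1]$ tend to $0$. There is a box $X$ in a finite-dimensional $\ell^\infty$-space, with a bicombing that is both $1$-convex and weakly convex with constant $C$, and there are a nonexpansive $T:X\to X$ and $u\in X$, such that the Halpern iteration
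\[
x_0=u,\qquad x_{j+1}=\gamma_{u,Tx_j}(1-\lambda_{j+1})
\]
satisfies $\liminf_j d(x_j,Tx_j)>0$.
\end{proposition}
\begin{proof}
Let $c(t)=\min\{1,Ct\}$ and choose $j_0$ with $c(1-\lambda_j)=1$ for all $j>j_0$. Take $X=[0,1]^{j_0+2}\times[0,C]$. For $x,y\in X$ at distance $D$, define the $i$-th coordinate of $\gamma_{x,y}(t)-x$ as the truncation of $c(t)(y_i-x_i)$ to $[-tD,tD]$. Each coordinate moves monotonically from $x_i$ to $y_i$ with speed at most $D$, so this is a geodesic bicombing. Truncation of $\xi$ to $[-R,R]$ is nonexpansive in $(\xi,R)$ for the maximum norm. Hence $\gamma_{x,y}(t)$ is $c(t)$-Lipschitz in $y$, which gives both convexity properties.

Let $T(\xi,z)=(S\xi,0)$, where $S$ permutes the $j_0+2$ coordinates cyclically, and let $u=(e_1,C)$. Since $d(u,Tx_j)=C$, no truncation occurs in the first component $\xi_j$ of $x_j$, and
\[
\xi_{j+1}=(1-c(1-\lambda_{j+1}))\,e_1+c(1-\lambda_{j+1})\,S\xi_j .
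\]
Thus $\xi_{j_0}$ is a probability vector with at most $j_0+1$ nonzero entries, and $S\xi_{j_0}\ne\xi_{j_0}$. For $j\ge j_0$ we have $\xi_{j+1}=S\xi_j$, so $d(x_j,Tx_j)\ge\|\xi_{j_0}-S\xi_{j_0}\|_\infty>0$.
\end{proof}

The second example is the familiar free involution of the measure algebra. What matters for us is its exact convexity modulus.

\begin{proposition}\label{prop-measure}
There is a complete, modular, $2$-convex space $X$ of diameter $1$ with an isometry $T$ such that $d(x,Tx)=1$ for all $x\in X$.
\end{proposition}
\begin{proof}
Let $X$ consist of the measurable subsets of $[0,1]$ modulo null sets, with $d(A,B)=\mu(A\triangle B)$, where $\mu$ is Lebesgue measure. Let $T$ be complementation. The points lying in at least two of three given sets form a median of these sets.

For $U\in X$ let $U_t=U\cap[0,s]$, with $s$ chosen so that $\mu(U_t)=t\mu(U)$. Then $\gamma_{A,B}(t)=A\triangle(A\triangle B)_t$ is a geodesic bicombing. It remains to show that $\mu(U_t\triangle V_t)\le(2-t)\mu(U\triangle V)$. By symmetry we may assume that $V_t=V\cap[0,s']$ with $s'\ge s$. Let $\alpha,\beta$ be the measures of the parts of $U\setminus V$ and $V\setminus U$ in $[0,s]$, and $\alpha',\beta'$ those of their parts in $(s,1]$. Then
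\[
\mu(V\cap(s,s'])=t\mu(V)-(t\mu(U)-\alpha+\beta)=t(\beta+\beta'-\alpha-\alpha')+\alpha-\beta .
\]
Adding $\alpha+\beta$ gives $\mu(U_t\triangle V_t)=(2-t)\alpha+t(\beta+\beta'-\alpha')$, which is at most $(2-t)\mu(U\triangle V)$.
\end{proof}

\section{Effective bounds on the displacement}

Throughout, $T:X\to X$ is nonexpansive. The main theorem says that the average displacement over $k$ steps at a point $u$ is nearly achieved in one step, at a controlled distance from $u$.

\begin{theorem}\label{thm-main}
Let $X$ be geodesically contractible with $\dim_cX\le n<\infty$. For an integer $k\ge1$ and $\eps\in(0,1]$ let
\[
\Theta(n,k,\eps)=(6n+1)\,k^2\left(\frac{16}\eps\right)^{2n+4}.
\]
Then for every $u\in X$ there is $x\in X$ such that
\[
d(x,Tx)\le\frac{d(u,T^ku)}k+\eps\,d(u,Tu)\quad\text{and}\quad d(u,x)\le\Theta(n,k,\eps)\,d(u,Tu).
\]
\end{theorem}

The theorems of this section are proved in Section \ref{sec-proofs}. We first draw some consequences.

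\begin{corollary}\label{cor-KN}
Let $X$ be geodesically contractible with $\dim_cX<\infty$. Then $m(T)=\tau(T)$, and there is a metric functional $h$ such that $h(Tx)\le h(x)-\tau(T)$ for all $x\in X$.
\end{corollary}
\begin{proof}
Letting $\eps\to0$ and $k\to\infty$ in Theorem \ref{thm-main} gives $m(T)\le\tau:=\tau(T)$. Now let $F\subseteq X$ be finite, let $\eps>0$, and choose $y$ with $d(y,Ty)\le\tau+\eps$. For $x\in F$ the numbers
\[
\Delta_j(x)=\tau+\eps-d(x,T^{j+1}y)+d(x,T^jy)
\]
are nonnegative and their Ces\`aro means tend to $\eps$. So $\sum_{x\in F}\Delta_j(x)\le2|F|\eps$ for some $j$. With $z=T^{j+1}y$ we get
\[
d(Tx,z)\le d(x,T^jy)\le d(x,z)-\tau+2|F|\eps\quad\text{for all }x\in F.
\]
The set of metric functionals is compact, and $F$ and $\eps$ are arbitrary, so $h$ exists.
\end{proof}

In particular, in such a space every nonexpansive mapping with a bounded orbit has approximate fixed points. This covers all finite-dimensional $\eta$-convex spaces, whatever $\eta$ is. The bound $\Theta$ also gives exact fixed points, as in the theorem of Goebel and Koter \cite{GKo} on rotative mappings of closed convex subsets of Banach spaces.

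\begin{corollary}\label{cor-rotative}
Let $X$ be complete and geodesically contractible with $\dim_cX\le n<\infty$. Suppose that $d(x,T^kx)\le a\,d(x,Tx)$ for all $x\in X$, where $0\le a<k$. Then $\Fix(T)\neq\emptyset$ and, with $\eps=(k-a)/(2k)$,
\[
d(u,\Fix(T))\le\eps^{-1}\,\Theta(n,k,\eps)\,d(u,Tu)\quad\text{for all }u\in X.
\]
In particular, every isometry of $X$ of finite order has a fixed point.
\end{corollary}
\begin{proof}
Repeated use of Theorem \ref{thm-main} gives a sequence with $u_0=u$,
\[
d(u_j,Tu_j)\le(1-\eps)^jd(u,Tu),\qquad d(u_j,u_{j+1})\le\Theta(n,k,\eps)\,d(u_j,Tu_j).
\]
It converges to a fixed point within the stated distance of $u$.
\end{proof}

The last assertion is not purely topological, since a periodic homeomorphism of a contractible finite-dimensional polyhedron may have no fixed point \cite{CF}.

\begin{corollary}
Let a group act properly and cocompactly by isometries on a complete, geodesically contractible space $X$ with $\dim_cX<\infty$. Then every element of infinite order translates a geodesic line.
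\end{corollary}
\begin{proof}
Such an element $T$ attains $m(T)$ at some point $x$ \cite[II.6.10]{BH}, and $m(T)>0$ because the action is proper. By Corollary \ref{cor-KN}, $d(x,T^kx)\ge k\tau(T)=k\,d(x,Tx)$ for all $k\geq 1$. The space is complete and has midpoints by \eqref{eq-between}, so it is geodesic. The translates of a geodesic from $x$ to $Tx$ form the required line.
\end{proof}

This is classical for closed manifolds without conjugate points (see \cite{IK}), where every local geodesic of the universal cover minimizes. Descombes and Lang \cite{DL} construct axes from equivariant conical bicombings. Neither tool is available under our hypotheses.

For bounded spaces more can be said.

\begin{theorem}\label{thm-bounded}
Let $X$ be bounded and geodesically contractible.
\begin{enumerate}
\item[(i)] If $X$ has an open cover of finite order by sets of diameter at most $w$, then $m(T)\le w$.
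\item[(ii)] If $\dim X<\infty$, then for every $s>0$ and every prime $p$ the set $\{x\in X: d(x,Tx)<s\}$ has the singular homology of a point with coefficients in $\F_p$. In particular, it is nonempty and path connected.
\end{enumerate}
\end{theorem}

Part (i) gives $m(T)=0$ in many infinite-dimensional spaces, among them the totally bounded ones. Part (ii) is a homological counterpart of Bruck's retraction theorem for fixed point sets \cite{Bru}, and it has content also when $X$ is compact.

By Proposition \ref{prop-measure}, the dimension hypotheses cannot be deleted from Theorems \ref{thm-main} and \ref{thm-bounded}. In bounded modular spaces, a very weak convexity assumption gives approximate fixed points without them.

\begin{theorem}\label{thm-modular}
Let $X$ be a modular $\eta$-convex space of diameter at most $M$, where $M>0$. Suppose that $t\in(0,1)$ satisfies
\[
\kappa:=1-t-\frac{\eta(t)}2>0 .
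\]
Let $x_0\in X$ and $x_{j+1}=\gamma_{x_j,Tx_j}(t)$. Then, for every $\eps>0$,
\[
d(x_j,Tx_j)\le\eps\quad\text{for all } j\ge K\left\lceil\frac M{\eps\kappa^K}\right\rceil,\quad\text{where } K=\left\lceil\frac M{t\eps}\right\rceil .
\]
\end{theorem}

This rate does not depend on $T$ or $x_0$. Together with Proposition \ref{prop-measure}, the theorem classifies the moduli $\eta$.

\begin{corollary}
For $\eta:[0,1]\to[0,\infty)$ the following are equivalent:
\begin{enumerate}
\item[(i)] $m(T)=0$ for every nonexpansive self-mapping $T$ of a bounded modular $\eta$-convex space;
\item[(ii)] $\eta(t)<2(1-t)$ for some $t\in(0,1)$.
\end{enumerate}
Thus (i) holds for weak convexity with any constant, and it holds for $\delta$-convexity exactly when $\delta<2$.
\end{corollary}

We have not been able to decide whether modularity is needed here. The approximate fixed point property remains open for general bounded infinite-dimensional spaces that are weakly convex, or $\delta$-convex with $1\le\delta<2$.

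\section{Proofs of the main results}\label{sec-proofs}

Until Subsection \ref{subsec-modular}, $X$ is geodesically contractible. Polyhedra are finite, and homology is singular with coefficients in $\F_p$, where $p$ is a prime. Inequalities between mappings are meant pointwise.

The first lemma makes up for the lack of continuity of $H_a$ in $a$.

\begin{lemma}\label{lem-move}
Let $P$ be a compact metric space with $\dim P\le l<\infty$, let $a:P\to X$ be continuous, and let $\zeta>0$.
\begin{enumerate}
\item[(i)] There is $a':P\to X$ with $d(a',a)\le\zeta$ that factors continuously through a polyhedron of dimension at most $l$.
\item[(ii)] For every continuous $f:P\to X$ there is a homotopy $(F_t)$ from $f$ to $a$ with
\begin{equation}\label{eq-move}
d(f,F_t)+d(F_t,a)\le d(f,a)+\zeta\quad\text{for all }t\in[0,1].
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\beta=\zeta/(2l+2)$. Take an open cover $U_1,\dots,U_J$ of $P$ of order at most $l+1$ such that each $a(U_i)$ has diameter at most $\beta$, and pick $a_i\in a(U_i)$. A subordinate partition of unity defines a continuous mapping $\nu$ from $P$ to the nerve $N$ of the cover, and $\dim N\le l$. For $v\in N$ with barycentric coordinates $v_1,\dots,v_J$, let $G(v,x,t)$ be the result of applying to $x$, in turn, the mappings
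\[
H_{a_i}\Big(\,\cdot\,,\ \frac{t\,v_i}{\max_jv_j}\Big),\qquad i=1,\dots,J .
\]
Then $G$ is continuous and $G(v,x,0)=x$. For $t=1$ one of these mappings is constant, so $G(v,x,1)=G_1(v)$ does not depend on $x$.

Let $q\in P$ and $v=\nu(q)$. At most $l+1$ of the mappings differ from the identity, and for each of them $d(a_i,a(q))\le\beta$. By \eqref{eq-between}, such a mapping takes a point $x'$ to a point $x''$ with
\[
d(x',x'')+d(x'',a(q))\le d(x',a(q))+2\beta .
\]
Summing these inequalities gives
\[
d(x,G(v,x,t))+d(G(v,x,t),a(q))\le d(x,a(q))+\zeta .
\]
For $x=a(q)$ this shows that $a'=G_1\circ\nu$ satisfies (i). For $x=f(q)$ it gives a homotopy from $f$ to $a'$ that satisfies \eqref{eq-move}.

To end at $a$ itself, carry out this construction with $\zeta_j=2^{-j-2}\zeta$ in place of $\zeta$, for $j=0,1,\dots$. We obtain successive homotopies $f\to a'_0\to a'_1\to\cdots$. The one from $a'_j$ to $a'_{j+1}$ stays within $\zeta_j+\zeta_{j+1}\le2^{-j-1}\zeta$ of $a$. So their concatenation, parametrized by $[0,1)$, extends continuously by $F_1=a$. Inequality \eqref{eq-move} holds on the first piece by construction. It holds afterwards because its left side is at most $d(f,a)+2d(F_t,a)$.
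\end{proof}

We regard $y=(y_0,\dots,y_{p-1})\in X^p$, with indices modulo $p$, as a periodic pseudo-orbit with total error
\[
E(y)=\sum_{i=0}^{p-1}d(y_{i+1},Ty_i).
\]
The cyclic shift $g$, given by $(gy)_i=y_{i+1}$, generates an action of $\Z/p$ that preserves $E$. Its fixed points are the constant tuples, and $E(x,\dots,x)=p\,d(x,Tx)$.

A set $S$ with $0\in S\subseteq\{0,\dots,p-1\}$ divides $\{0,\dots,p-1\}$ into consecutive blocks, each beginning at an element of $S$. Define the {\em straightening} $y^S$ by $y^S_i=T^{i-j}y_j$, where $j$ is the beginning of the block containing $i$. Since $T$ is nonexpansive,
\begin{equation}\label{eq-drift}
d(y_i,y_i^S)\le\sum_{j\le r<i}d(y_{r+1},Ty_r)\le E(y).
\end{equation}

\begin{lemma}\label{lem-straighten}
Let $P$ be a polyhedron, let $y:P\to X^p$ be continuous, and let $\zeta>0$. There is a homotopy $(y^t)$ from $y$ to $y^S$ such that, for all $t$ and $i$,
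\[
E(y^t)\le E(y)+\zeta,\qquad d(y_i,y^t_i)+d(y_i^t,y_i^S)\le d(y_i,y_i^S)+\zeta .
\]
\end{lemma}
\begin{proof}
Treat the indices $i\notin S$ in increasing order. When $i$ is reached, coordinate $i-1$ equals $y^S_{i-1}$, and coordinates $i$ and $i+1$ still equal $y_i$ and $y_{i+1}$. Move coordinate $i$ from $y_i$ to $y^S_i=Ty^S_{i-1}$ by Lemma \ref{lem-move}(ii), with error $\zeta/p$. Only two terms of $E$ change, and their sum is
\begin{align*}
d(F_t,y_i^S)+d(y_{i+1},TF_t)&\le d(F_t,y_i^S)+d(F_t,y_i)+d(y_{i+1},Ty_i)\\
&\le d(y_i,y_i^S)+d(y_{i+1},Ty_i)+\zeta/p .
\end{align*}
The right side is their sum before the move, plus $\zeta/p$.
\end{proof}

Fix $u\in X$ and $s>0$, put $b=d(u,Tu)$, and consider for $\rho>0$ the $g$-invariant open sets
\[
\Omega(\rho)=\{y\in X^p:\ E(y)<ps\ \text{ and }\ d(u,y_i)<\rho\text{ for all }i\}.
\]
We fill cycles in these sets in two ways. The first works in every degree, at a cost that does not depend on $p$, but it requires $p$ to be large in terms of $\rho$. The second has no such requirement but works only in high degrees.

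\begin{lemma}\label{lem-low}
Let $K\le p$ be a positive integer such that
\begin{equation}\label{eq-K}
2\rho+d(u,T^ju)\le js\quad\text{for all }j\ge K.
\end{equation}
Then $\Omega(2\rho+2Kb)$ is nonempty, and every reduced cycle in $\Omega(\rho)$ is a boundary in $\Omega(2\rho+2Kb)$.
\end{lemma}
\begin{proof}
Choose $S$ so that the lengths $k_1,\dots,k_J$ of the blocks lie in $[K,2K)$. Let $V$ be the open ball of radius $\rho$ about $u$. For $z\in V^J$ let $\omega(z)\in X^p$ be the tuple whose $j$-th block is $(z_j,Tz_j,\dots,T^{k_j-1}z_j)$. Its coordinates are at distance less than $\rho+2Kb$ from $u$. With $z_{J+1}=z_1$,
\[
E(\omega(z))=\sum_{j=1}^Jd(z_{j+1},T^{k_j}z_j)<\sum_{j=1}^J\big(2\rho+d(u,T^{k_j}u)\big)\le ps .
\]
So $\omega$ maps the contractible space $V^J$ into $\Omega(2\rho+2Kb)$.

Every homology class of $\Omega(\rho)$ comes from a continuous mapping $y:P\to\Omega(\rho)$ of a polyhedron. Apply Lemma \ref{lem-straighten} to $y$. By the triangle inequality,
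\begin{align*}
2d(u,y_i^t)&\le d(u,y_i)+d(u,y_i^S)+d(y_i,y_i^S)+\zeta\\
&\le2d(u,y_i)+2d(u,y_i^S)+\zeta .
\end{align*}
As $P$ is compact, the homotopy stays in $\Omega(2\rho+2Kb)$ when $\zeta$ is small. It ends at $y^S$, which factors through $\omega$ and is therefore null-homotopic there.
\end{proof}

\begin{lemma}\label{lem-high}
If $\dim_cX\le n$, then every cycle of degree greater than $n$ in $\Omega(\rho)$ is a boundary in $\Omega(\rho+ps)$.
\end{lemma}
\begin{proof}
Let the class come from $y:P\to\Omega(\rho)$, with $P$ a polyhedron. Put $\omega(x)=(x,Tx,\dots,T^{p-1}x)$, so that $E(\omega(x))=d(x,T^px)$. Lemma \ref{lem-straighten} with $S=\{0\}$ deforms $y$ to $\omega\circ y_0$. By \eqref{eq-drift}, no coordinate moves by more than $E(y)+\zeta$.

The set $Z=y_0(P)$ is compact, so $\dim Z\le n$. Apply both parts of Lemma \ref{lem-move} to the inclusion $Z\to X$. They deform it to a mapping $a'$ that factors through a polyhedron of dimension at most $n$, moving no point by more than $2\zeta$. This deforms $\omega\circ y_0$ to $\omega\circ a'\circ y_0$, changing each coordinate by at most $2\zeta$ and $E$ by at most $4\zeta$.

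For small $\zeta$ both homotopies stay in $\Omega(\rho+ps)$. The final mapping is zero on homology in degrees greater than $n$, provided it factors through a polyhedron that is itself mapped into $\Omega(\rho+ps)$. To arrange this, subdivide the polyhedron finely and keep only the closed simplices that meet the image of $Z$. This works because $\Omega(\rho+ps)$ is open.
\end{proof}

The last tool is the standard chain-level form of the Borsuk--Ulam theorem for $\Z/p$, which goes back to P.~A.~Smith. Put $\theta_j=g-1$ for odd $j$ and $\theta_j=1+g+\dots+g^{p-1}$ for even $j$. A {\em Smith sequence of length $l$} in an invariant set $A\subseteq X^p$ consists of singular chains $c_0,\dots,c_l$ in $A$, with $c_j$ of degree $j$, such that $c_0$ is a point and
\[
\partial c_j=\theta_jc_{j-1}\qquad(1\le j\le l).
\]
Since $\theta_{l+1}\theta_l=0$, the chain $\theta_{l+1}c_l$ is a reduced cycle. If it is a boundary in a larger invariant set, the sequence extends by one term in that set.

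\begin{lemma}\label{lem-BU}
Suppose that every compact subset of $X$ has a relatively open cover of order at most $n+1$ by sets of diameter at most $w$. If an invariant set $A\subseteq\{E<ps\}$ carries a Smith sequence of length $pn+1$, then some coordinate $x$ of some element of $A$ satisfies $d(x,Tx)<s+w$.
\end{lemma}
\begin{proof}
Replacing $A$ by the union of the shifts of the supports of the chains, we may assume that $A\subseteq Z^p$ with $A$ and $Z$ compact. A finite cover of $Z$ as in the hypothesis gives a continuous mapping $\nu$ from $Z$ to a polyhedron $N$ of dimension at most $n$, whose fibers have diameter at most $w$.

We claim that $\nu^p(A)$ meets the diagonal of $N^p$. Suppose it does not. Take a fine invariant triangulation of $N^p$, and let $Q$ be the union of the closed simplices that meet $\nu^p(A)$. Then $Q$ is invariant, misses the diagonal, and has dimension at most $pn$. Since $p$ is prime, $G=\Z/p$ acts freely on $Q$.

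Let $W$ be the standard free resolution of $\F_p$ over $\F_p[G]$, with one generator in each degree and differentials $\theta_j$. The images of the $c_j$ define an equivariant, augmentation-preserving chain map from $W$, truncated at degree $l=pn+1$, to the singular complex of $Q$. Compose it with the map induced by an equivariant mapping $Q\to EG$, and extend the result to all of $W$. We obtain a chain equivalence of free resolutions. The differentials of $W$ vanish on coinvariants. Hence the image of $c_l$ in $Q/G$ is a cycle whose class in $H_l(BG;\F_p)$ is nonzero. This contradicts $\dim (Q/G)<l$.

So there is $y\in A$ whose coordinates are pairwise within distance $w$. Since $E(y)<ps$, some index $i$ has $d(y_{i+1},Ty_i)<s$. Take $x=y_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

If $Tu=u$, take $x=u$. Otherwise rescale the metric so that $b=1$. Put
\[
\sigma=\frac{d(u,T^ku)}k\le1,\qquad s=\sigma+\frac\eps2,\qquad \rho_i=k\left(\frac{16}\eps\right)^i,\qquad B=\rho_{n+2}.
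\]
Choose a prime $p$ with $B\le p\le2B$.

By subadditivity, $d(u,T^ju)\le j\sigma+k$ for all $j$. Let $0\le i\le n+1$ and $K=\lceil6\rho_i/\eps\rceil$. Then $K\le7\rho_i/\eps\le p$, and for $j\ge K$
\[
2\rho_i+d(u,T^ju)\le3\rho_i+j\sigma\le js .
\]
Moreover $2\rho_i+2K\le\rho_{i+1}$. By Lemma \ref{lem-low}, $\Omega(\rho_{i+1})$ is nonempty and every reduced cycle in $\Omega(\rho_i)$ is a boundary in it. Starting from a point $c_0\in\Omega(\rho_1)$, we therefore obtain a Smith sequence $c_0,\dots,c_{n+1}$ with $c_i$ in $\Omega(\rho_{i+1})\subseteq\Omega(B)$.

From now on the cycles to be filled have degree greater than $n$, so Lemma \ref{lem-high} applies. Each use of it increases the radius by $ps\le3B$. After at most $pn\le2nB$ uses we have a Smith sequence of length $pn+1$ in
\[
\Omega(B+6nB^2)\subseteq\Omega\big((6n+1)B^2\big)=\Omega(\Theta(n,k,\eps)).
\]
Since $\dim_cX\le n$, Lemma \ref{lem-BU} applies with $w=\eps/2$. It yields $x$ with $d(u,x)<\Theta(n,k,\eps)$ and $d(x,Tx)<\sigma+\eps$. \hfill$\Box$

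\subsection{Proof of Theorem \ref{thm-bounded}}

(i) Fix $s>0$ and take $\rho$ larger than the diameter of $X$. Choose $K$ satisfying \eqref{eq-K} and a prime $p\ge K$. Then $\Omega(\rho)=\Omega(2\rho+2Kb)$. By Lemma \ref{lem-low} this set is nonempty and acyclic, so it carries Smith sequences of every length. Lemma \ref{lem-BU} gives $m(T)\le s+w$, and $s$ was arbitrary.

(ii) Write $Y(T,s)=\{x: d(x,Tx)<s\}$ and $\Lambda=\{y\in X^p:E(y)<ps\}$. The mapping $x\mapsto(x,Tx,\dots,T^{p-1}x)$ sends $Y(T^p,ps)$ into $\Lambda$. By Lemma \ref{lem-straighten} with $S=\{0\}$, it is onto in homology. So $\Lambda$ has the $\F_p$-homology of a point whenever $Y(T^p,ps)$ does.

Smith's theorem states that if $\Z/p$ acts on a finite-dimensional paracompact space with the mod $p$ \v Cech cohomology of a point, then the fixed point set also has the mod $p$ \v Cech cohomology of a point \cite[Chapter III, \S7]{Bre}. The fixed point set of $g$ in $\Lambda$ is homeomorphic to $Y(T,s)$. Both spaces are metrizable, finite-dimensional and locally contractible, being open in $X^p$ and in $X$ respectively. Their \v Cech and singular cohomology therefore agree.

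Thus $Y(T,s)$ has the $\F_p$-homology of a point whenever $Y(T^p,ps)$ does. This holds for every nonexpansive $T$ and every $s>0$. For large $j$ the set $Y(T^{p^j},p^js)$ is all of $X$, which is contractible. Descending induction on $j$ finishes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-modular}}\label{subsec-modular}

We first show that, for all $x,y,z\in X$,
\begin{equation}\label{eq-three}
d(z,\gamma_{x,y}(t))\le\kappa\,d(z,x)+(1-\kappa)\,d(z,y)+(1-t-\kappa)\,d(x,y).
\end{equation}
Let $c$ be a median of $x,y,z$, and put $D=d(x,y)$ and $\beta=d(c,y)$. Passing from $z$ through $c$ and $\gamma_{x,c}(t)$, and using \eqref{eq-eta}, we get
\begin{align*}
d(z,\gamma_{x,y}(t))&\le(d(z,y)-\beta)+(1-t)(D-\beta)+(t+\eta(t))\beta\\
&=d(z,y)+(1-t)D-2\kappa\beta .
\end{align*}
Since $2\beta=d(z,y)+D-d(z,x)$, this is \eqref{eq-three}. Its coefficients are nonnegative.

The rest follows the argument of Goebel and Kirk \cite{GK} (see \cite{KL} for its quantitative form), with \eqref{eq-three} in place of convexity. Put $r_j=d(x_j,Tx_j)$. Then $d(x_j,x_{j+1})=tr_j$ and
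\[
r_{j+1}\le d(x_{j+1},Tx_j)+d(x_j,x_{j+1})=r_j .
\]
Fix $k\geq 0$, let $l=k+K$ and $z=Tx_l$, and define
\[
e_i=(1+(l-i)t)\,r_k-d(z,x_i)\qquad(k\le i\le l).
\]
For $k\le i<l$ we have $d(z,Tx_i)\le d(x_l,x_i)\le(l-i)tr_k$. Hence \eqref{eq-three} gives
\[
d(z,x_{i+1})\le\kappa\,d(z,x_i)+(1-\kappa)(l-i)tr_k+(1-t-\kappa)r_k,
\]
which rearranges to $\kappa e_i\le e_{i+1}$. Since $e_l=r_k-r_l$ and $d(z,x_k)\le M$, we conclude that
\[
r_k-r_{k+K}\ge\kappa^K\big((1+Kt)r_k-M\big).
\]
As $Kt\eps\ge M$, the right side is at least $\eps\kappa^K$ whenever $r_k\ge\eps$.

Let $J=\lceil M/(\eps\kappa^K)\rceil$. If $r_{JK}>\eps$, then summing over $k=0,K,\dots,(J-1)K$ gives $r_0-r_{JK}\ge M$, which is impossible because $r_0\le M$. Therefore $r_j\le\eps$ for all $j\ge JK$. \hfill$\Box$

\end{document}
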